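# Global Convergence of Off-Policy Learning Control with Function Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract**

The convergence theorem for Greedy-GQ, and its later finite-time refinements, concern stationary points of the projected Bellman error. We obtain convergence to its global minima. The two update rules and their linear cost are kept. The only change is zero-mean Gaussian noise in the subgradient estimate, on a schedule that uses no knowledge of the problem. Whenever the projected Bellman optimality equation has a solution, the iterates converge almost surely to its solution set, however degenerate that set is and whatever other local minima exist. For non-degenerate solutions the rate can be made arbitrarily close to $t^{-1/2}$. When there is no solution, the iterates converge to the global minimizers along a set of times of density one. The results hold for the exact greedy policy, general state spaces and a single Markovian trajectory, without projections or restarts.

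Off-policy control asks for a good policy to be learned from data produced by a different one. With linear function approximation, the natural target is a solution of the projected Bellman optimality equation. Q-learning has these solutions as its equilibria, but it may diverge. Maei et al. (2010) introduced Greedy-GQ, which descends the squared residual $J$ of this equation at a cost per step that is linear in the number of features. Their main theorem asserts convergence to $\{\theta:0\in\partial J(\theta)\}$. Since $J$ is not convex, this set can contain points that are far from solving the equation. They left the avoidance of local minima open.

Later analyses give rates for smooth target policies, again toward stationary points (Wang & Zou, 2020; Xu & Liang, 2020; Ma et al., 2021; Wang et al., 2022). The general theory of subgradient methods also leads to stationary points (Davis et al., 2020; Bolte et al., 2022), and bounded noise does not even ensure local minimality (Li & Hu, 2026). Convergence to an exact solution is known under contraction-type conditions on the features and the data (Melo et al., 2008; Lee & Lim, 2026). Regularized methods solve a modified equation (Zhang et al., 2021).

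We show that the Greedy-GQ recursion can find the global minimum. Its correction term is multiplied by a scalar whose mean square estimates $J$. Noise placed in that term therefore pushes the iterates out of false minima and fades at solutions.

The use of noise for global optimization is not ours. Classical annealing gives convergence in probability for smooth objectives (Gelfand & Mitter, 1991). Noise that depends on the objective value was studied by Fang et al. (1997) and Engquist et al. (2022). The closest work is that of Wojtowytsch (2023; 2024). He analyzes noise with variance proportional to the objective, including the diffusion that motivates our algorithm, and proves global convergence for smooth objectives under conditions near the minimizers, such as a Łojasiewicz inequality.

Our almost sure convergence result needs no condition near the minimizers. It also allows a discontinuous drift, a second timescale and Markovian data. Section 4 shows that the combination of discontinuity and Markovian data can defeat the noiseless algorithm even when $J$ is a convex quadratic.

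## 1. The learning problem

A fixed behavior policy acts in an MDP with measurable state and action spaces and discount factor $\gamma\in(0,1)$. It produces transitions $X_t=(S_t,A_t,R_{t+1},S_{t+1})$. Let $\mu$ be the stationary distribution of $(S_t,A_t)$, and let $\mathbb E_\mu$ denote expectation for a transition started from $\mu$. The trajectory itself may start anywhere.

Action values are approximated by $Q_\theta=\theta^\top\varphi$, with features $\varphi$ in $\mathbb R^d$. Put $\varphi_t=\varphi(S_t,A_t)$ and
$$V_\theta(s)=\max_{a'}\theta^\top\varphi(s,a'),\qquad \delta_{t+1}(\theta)=R_{t+1}+\gamma V_\theta(S_{t+1})-\theta^\top\varphi_t .$$
We assume that a maximizing action can be selected measurably, as it can for finite action sets. Ties may be broken by any measurable rule. Define
$$C=\mathbb E_\mu[\varphi_t\varphi_t^\top],\qquad F(\theta)=\mathbb E_\mu[\delta_{t+1}(\theta)\varphi_t],\qquad w^*(\theta)=C^{-1}F(\theta).$$

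Let $T^*$ be the Bellman optimality operator and $\Pi$ the $L^2(\mu)$ projection onto the span of the features. The projected Bellman error is
$$J(\theta)=\|\Pi T^*Q_\theta-Q_\theta\|_\mu^2=F(\theta)^\top C^{-1}F(\theta).$$
Write $J_*=\min J$ and $\Theta_*=\operatorname{argmin}J$; the conditions of Section 3 ensure that the minimum exists.

A zero of $J$ is called a *solution*. A solution $\theta_*$ is *sharp* if $|F(\theta)|\ge c|\theta-\theta_*|$ near $\theta_*$ for some $c>0$. Here $|\cdot|$ is the Euclidean norm.

## 2. Derivation of annealed Greedy-GQ

Each $V_\theta(s)$ is convex and Lipschitz in $\theta$. By the theorems of Rademacher and Fubini and by dominated convergence, for Lebesgue-almost every $\theta$,
$$-\tfrac12\nabla J(\theta)=F(\theta)-\gamma\,\mathbb E_\mu\big[(w^*(\theta)^\top\varphi_t)\nabla V_\theta(S_{t+1})\big].\tag{1}$$
The updates of Maei et al. (2010) sample this direction while a second weight vector tracks $w^*$:
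$$\theta_{t+1}=\theta_t+\alpha_t\big[\delta_{t+1}(\theta_t)\varphi_t-\gamma(w_t^\top\varphi_t)\hat\varphi_{t+1}\big],\tag{2}$$
$$w_{t+1}=w_t+\beta_t\big[\delta_{t+1}(\theta_t)-w_t^\top\varphi_t\big]\varphi_t .\tag{3}$$
They allow $\hat\varphi_{t+1}$ to be any unbiased estimate of a subgradient of $V_\theta(S_{t+1})$ at $\theta_t$ with bounded variance.

We keep the estimate unbiased but let its variance grow. Let $\varphi'_t$ be the feature vector of an action that is greedy for $\theta_t$ at $S_{t+1}$. Let $\xi_1,\xi_2,\dots$ be independent standard Gaussian vectors, independent of the data. Set
$$\hat\varphi_{t+1}=\varphi'_t+\frac{\xi_{t+1}}{\gamma\sqrt{\alpha_tp_t}},\qquad p_t=2^k\ \text{ for }\ T_k\le t<T_{k+1},\quad T_k=2^{4^k},\tag{4}$$
with $p_0=p_1=1$. Thus $p_t$ is of order $\sqrt{\log t}$. We call (2)–(4) *annealed Greedy-GQ*. Apart from the maximization over actions, a step costs $O(d)$ time and memory.

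The motivation is as follows. The added term in (2) has variance $\alpha_t(w_t^\top\varphi_t)^2/p_t$ in each coordinate, and $\mathbb E_\mu[(w^*(\theta)^\top\varphi_t)^2]=J(\theta)$. This suggests a diffusion with generator
$$\mathcal Gu=\frac{J}{2p}\,\Delta u-\frac12\nabla J^\top\nabla u,\tag{5}$$
where we set $\mathcal Gu=0$ at zeros of $J$. Its invariant density is proportional to $J^{-p-1}$. For large $p$, this density concentrates near $\Theta_*$ and has infinite mass around every solution. The proof does not rely on this heuristic.

## 3. Convergence analysis

On the data we assume:

(M1) There is $K_0$ such that $\big|\sum_{t<n}(\mathbb Ef(S_t,A_t)-\int f\,d\mu)\big|\le K_0\|f\|_\infty$ for all bounded measurable $f$, all $n$ and every initial pair.

(M2) The rewards are bounded.

Condition (M1) holds for uniformly ergodic chains and for finite irreducible chains, periodic or not. On the features we assume:

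(P1) $\varphi$ is bounded.

(P2) $C$ is non-singular.

(L) $F(\theta)\ne F(0)$ for all $\theta\ne0$.

The initial weights are arbitrary and deterministic. The step-sizes satisfy:

(S) $\alpha_t=\alpha(t+t_0)^{-a}$ and $\beta_t=\beta(t+t_0)^{-b}$, with $\alpha,\beta,t_0>0$ and $0<b<a<1$.

**Theorem 1.** *Under these conditions, all moments of $\theta_t$ and $w_t$ are bounded in $t$, and the following hold with probability one.*

*(i) As $T\to\infty$,*
$$\frac1T\sum_{t<T}J(\theta_t)=J_*+O\Big(\frac{\log\log T}{\sqrt{\log T}}\Big).$$
*In particular, $\operatorname{dist}(\theta_t,\Theta_*)\to0$ along a set of times of density one.*

*(ii) If a solution exists, then the iterates are bounded, $w_t\to0$, and the whole sequence $\theta_t$ converges to the set of solutions.*

*(iii) If in addition all solutions are sharp, then $\theta_t$ converges to a single solution $\theta_\infty$, and $|\theta_t-\theta_\infty|=O(t^{-b/2+\iota})$ for every $\iota>0$.*

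The implied constants may be random. When $J_*>0$, the exceptional times in (i) can be filtered out online.

**Corollary 2.** *With $O(d)$ additional memory and time per step, one can select past iterates $\bar\theta_t$ such that $\operatorname{dist}(\bar\theta_t,\Theta_*)\to0$ almost surely, whether or not a solution exists.*

Every point of $\Theta_*$ has $0$ as a Fréchet subgradient, so $\Theta_*$ lies inside the limit set of Maei et al. (2010).

To compare the conditions, write $F(\theta)=F(0)-A_\pi\theta$, where $\pi$ is greedy for $\theta$ and $A_\pi$ is its TD matrix. Their condition (L3) makes these matrices non-singular, which implies (L). Their condition (L2), that finitely many greedy policies suffice, is not needed here.

Together, (L2) and (L3) make every solution $\theta_*$ sharp. Indeed, each of these finitely many policies that is greedy sufficiently near $\theta_*$ is also greedy at $\theta_*$, so $F(\theta)=-A_\pi(\theta-\theta_*)$ there. Without these conditions, all solutions are still sharp for almost every value of $F(0)=\mathbb E_\mu[R_{t+1}\varphi_t]$. This is because, by the area formula, the Lipschitz map $F-F(0)$ sends its singular and non-differentiability points to a null set.

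The map $F-F(0)$ is also positively homogeneous. Hence there are $L,c,K>0$ such that
$$\sqrt J\ \text{ is $L$-Lipschitz},\qquad \sqrt{J(\theta)}\ge c|\theta|-K.\tag{6}$$

The proof has four parts. We bound the iterates, compare their motion with (5), construct a Lyapunov function for (5) whose gradient is very small where $J$ is small, and then deduce convergence. Auxiliary facts are in Appendix A.

**Notation.** Constants $c,K>0$ may change from line to line and do not depend on time. Fix $0<\varepsilon\le\min\{b,a-b\}/3$.

We call $[T_k,T_{k+1})$ an *epoch* and $[T,2T)$, with $T=2^m$, a *window*. On a window $p_t=p$ is constant, and $p^2\le m<4p^2$. Split each window into *blocks* of length $n=2^{\lfloor(b-\varepsilon)m\rfloor}$. Let $\tau$ and $\sigma$ be the sums of $\alpha_t$ and $\beta_t$ over a block. Then
$$\sigma\asymp T^{-\varepsilon},\qquad \tau\asymp T^{b-a-\varepsilon},\qquad \sqrt\tau\le K\sigma^2,\qquad n^{-1/2}\le K\sigma.\tag{7}$$

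For block $j$, write $\theta,w$ and $e=w-w^*(\theta)$ for the values at its start. A superscript $+$ marks values at the start of the next block. Sums and maxima over time run through the block.

Let $\mathbb E_j$ be expectation given the history at the start of the block. We write $X=O_*(y)$ if, for each $q\ge2$, we have $(\mathbb E_j|X|^q)^{1/q}\le K_qy$ on all blocks after a deterministic one, which may depend on $q$.

### 3.1. Boundedness

Define
$$z=|w|+|F(\theta)|+n^{-1/2}(1+|\theta|),\qquad \omega=\sigma z+n^{-1/2}(1+|\theta|).$$
Let $N_t=-\sum_{i<t}\sqrt{\alpha_i/p}\,(w_i^\top\varphi_i)\xi_{i+1}$ be the noise injected since the block began. It is a martingale.

**Proposition 3.** *We have $\max_t|N_t|=O_*(z\sqrt{\tau/p})$ and*
$$\max_t|\theta_t-\theta-N_t|=O_*(\tau z),\qquad \max_t|w_t-w|=O_*(\sigma z),\tag{8}$$
$$e^+=(I-\sigma C)e+O_*(\sigma\omega),\tag{9}$$
$$\theta^+-\theta=\tau F(\theta)-\gamma\sum_t\alpha_t(w^\top\varphi_t)\varphi_t'+N^++O_*(\tau\omega).\tag{10}$$

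*Proof.* By Lemma 7 and summation by parts, the partial sums of $\alpha_t(\delta_{t+1}(\theta)\varphi_t-F(\theta))$ are uniformly $O_*(\tau n^{-1/2}(1+|\theta|))$. The same holds with $\beta_t,\sigma$ in place of $\alpha_t,\tau$.

Let $D_\theta$ and $D_w$ be the conditional $L^q$ norms of $\max_t|\theta_t-\theta|$ and $\max_t|w_t-w|$. They are finite, because the updates grow linearly and the noise is Gaussian. Burkholder's inequality bounds the norm of $\max_t|N_t|$ by $K\sqrt{\tau/p}\,(z+D_w)$. Since $\delta_{t+1}$ is Lipschitz,
$$D_\theta\le K\tau(z+D_\theta+D_w)+K\sqrt{\tau/p}\,(z+D_w),\qquad D_w\le K\sigma(z+D_\theta+D_w).$$
On late blocks this gives $D_\theta\le K\sqrt\tau z$ and $D_w\le K\sigma z$. The bound on $N_t$ and (8) follow.

Replacing $\delta_{t+1}(\theta_t)$ and $w_t$ by $\delta_{t+1}(\theta)$ and $w$ in the drift of (2) now gives (10). The same replacement in (3), with Lemma 7 applied also to $\varphi_t\varphi_t^\top$, gives $w^+=w-\sigma Ce+O_*(\sigma\omega)$. Finally, $w^*(\theta^+)-w^*(\theta)=O_*(\sqrt\tau z)=O_*(\sigma\omega)$ by (7). This proves (9). □

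The next estimate gives both stability and the local rate.

**Proposition 4.** *Consider either the global case, with $\theta^\circ=0$ and $\zeta=1$, or the local case, with $\theta^\circ$ a sharp solution and $\zeta=n^{-1/2}$. Put $x=\theta-\theta^\circ$. In the local case, suppose that $|x|\le r_0$ for a sufficiently small fixed $r_0>0$. For each even $q\ge2$, on all late blocks,*
$$\mathbb E_j|x^+|^q\le(1-c\tau)|x|^q+K\tau(|e|^q+\zeta^q),\tag{11}$$
$$\mathbb E_j|e^+|^q\le(1-c\sigma)|e|^q+K\sigma\big(\sigma^q|x|^q+\min\{\sigma,\zeta\}^q\big).\tag{12}$$

*Proof.* In both cases
$$z\le K(|x|+|e|+\zeta),\qquad \omega\le K\sigma(|x|+|e|)+K\min\{\sigma,\zeta\}.$$
Thus (12) follows from (9), Minkowski's inequality and convexity of the $q$th power.

For (11), evaluate all value functions at $S_{t+1}$. Since $\varphi_t'$ is a subgradient at $\theta_t$,
$$V_{\theta_t}-V_{\theta_t-x}\le x^\top\varphi'_t\le V_{\theta_t+x}-V_{\theta_t}.$$
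So $x^\top\varphi'_t$ differs from $V_\theta-V_{\theta^\circ}$ by at most
$$K|\theta_t-\theta|+\big(V_{\theta^\circ+2x}-2V_{\theta^\circ+x}+V_{\theta^\circ}\big).$$
Let $\Omega(x)$ be the $\mathbb E_\mu$-mean of the bracket. In the global case $\Omega=0$ by homogeneity. In the local case $\Omega(x)=o(|x|)$, because the increments of a finite convex function at $\theta^\circ$ equal its positively homogeneous directional derivative up to $o(|x|)$.

Now use (10), Lemma 7 and the identity $\gamma\mathbb E_\mu[(V_\theta-V_{\theta^\circ})\varphi_t]=F(\theta)-F(\theta^\circ)+Cx$. They give
$$\tau^{-1}x^\top\mathbb E_j(\theta^+-\theta)\le-x^\top Ce-w^\top\big(F(\theta)-F(\theta^\circ)\big)+K|w|\Omega(x)+K(|x|+z)\omega .$$
The first two terms sum to at most $-J(\theta)+K|e||x|+K|F(\theta^\circ)|(1+|x|)$. Apply (6) in the global case and sharpness in the local case. By Young's inequality, the right side is at most $-c|x|^2+K(|e|^2+\zeta^2)$.

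Finally, expand $|x^+|^q$ to first order. The remainder is at most $K(|x|^{q-2}|\theta^+-\theta|^2+|\theta^+-\theta|^q)$. By Proposition 3 and $p\to\infty$, its expectation is $o(\tau)(|x|+|e|+\zeta)^q$. This proves (11). □

The ratio $\tau/\sigma$ decreases to zero from block to block. Hence, for a large constant $M$, the quantity $Y=|x|^q+M(\tau/\sigma)|e|^q$ satisfies
$$\mathbb E_jY^+\le(1-c\tau)Y+K\tau\zeta^q.\tag{13}$$
In the global case, $\mathbb E|\theta|^q$ is therefore bounded. Next, (12) gives $\mathbb E|e|^q\le K\sigma^q$, because the sum of $\sigma$ over a window tends to infinity while $\sigma$ varies by a bounded factor across adjacent windows. With Proposition 3, this proves the moment bound in Theorem 1.

Call a block *tame* if $|\theta|\le\sigma^{-1/100}$ and $|e|\le\sigma^{1/2}$. Call it *regular* if in addition $\max_t|\theta_t-\theta|\le\sigma$ and $\max_t|w_t-w|\le\sigma^{1/2}$, including at its endpoint. Markov's inequality with large $q$ and the Borel–Cantelli lemma show that almost surely all late blocks are regular.

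### 3.2. Comparison with the diffusion

For $u\in C^1(\mathbb R^d)$ with bounded gradient and bounded distributional Laplacian, put $\|u\|_\diamond=\|\nabla u\|_\infty+\|\Delta u\|_\infty$. Let $v=J(\theta)/p$, and let $y_s$ have the law $\mathcal N(\theta,vsI)$.

**Proposition 5.** *On all late tame blocks, for every such $u$,*
$$\Big|\mathbb E_ju(\theta^+)-u(\theta)-\int_0^\tau\mathbb E_j\,\mathcal Gu(y_s)\,ds\Big|\le K\tau\sigma^{1/11}\|u\|_\diamond .$$

*Proof.* Let $Z=1+|\theta|+|w|\le K\sigma^{-1/100}$ and $\tau_t=\sum_{i<t}\alpha_i$.

*Step 1: Gaussian approximation.* Replacing $w_i$ by $w$ changes $N_t$ by $O_*(\sqrt\tau\sigma Z)$. Given the history at the start of the block and all the data, the resulting sum is Gaussian. It can thus be written as $s_t\eta_t$, where $\eta_t$ is standard Gaussian and independent of that history and of the data. If $s_t=0$, use an auxiliary Gaussian vector.

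By Lemma 7 and $w^\top Cw=J(\theta)+O(Z|e|)$,
$$s_t^2=\frac1p\sum_{i<t}\alpha_i(w^\top\varphi_i)^2=v\tau_t+O_*(\tau\sigma^{1/2}Z^2).$$
Using $|s_t-\sqrt{v\tau_t}|\le|s_t^2-v\tau_t|^{1/2}$ and (8), we obtain
$$\theta_t=\theta+\sqrt{v\tau_t}\,\eta_t+O_*(\sqrt\tau\,\sigma^{1/5}).\tag{14}$$

*Step 2: the mean displacement.* We claim that
$$\mathbb E_j(\theta^+-\theta)=-\frac12\int_0^\tau\mathbb E_j\nabla J(y_s)\,ds+O(\tau\sigma^{1/11}).\tag{15}$$
If $J(\theta)=0$, then $F(\theta)=0$, $\nabla J(\theta)=0$ and $|w|\le\sigma^{1/2}$, so (10) proves the claim. Suppose that $J(\theta)>0$.

For a state $s'$, let $\Gamma_s(s')$ be the mean of $\nabla V_{y_s}(s')$. Apply Lemma 8 conditionally on the data, and use (14) and $|w|\le K(\sqrt{J(\theta)}+|e|)$. For $\tau_t>0$ this gives
$$\big|\mathbb E_j\big[(w^\top\varphi_t)\big(\varphi_t'-\Gamma_{\tau_t}(S_{t+1})\big)\big]\big|\le K|e|+K\sigma^{1/10}\big(pJ(\theta)\tau/\tau_t\big)^{1/4}.$$
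The sum of these errors with weights $\alpha_t$ is $O(\tau\sigma^{1/11})$. The first step of the block contributes only $O(\tau Z/n)$.

Comparing Gaussian laws in total variation gives $\|\Gamma_s-\Gamma_{\tilde s}\|_\infty\le K|\log(s/\tilde s)|$. Hence the functions $\alpha_t(w^\top\varphi)\Gamma_{\tau_t}$ have total variation $O(\tau Zn^{-1}\log n)$ in $t$, measured in supremum norm. Summation by parts and the first bound of Lemma 7 yield
$$\sum_{t:\,\tau_t>0}\alpha_t\mathbb E_j[(w^\top\varphi_t)\Gamma_{\tau_t}(S_{t+1})]=\int_0^\tau\mathbb E_\mu[(w^\top\varphi_t)\Gamma_s(S_{t+1})]\,ds+O(\tau Zn^{-1}\log n).$$
The same variation bound justifies replacing the sum by the integral. Insert this into (10) and compare with (1) at $y_s$. The remaining differences, $F(y_s)-F(\theta)$ and $w^*(y_s)-w$, have mean norm $O(\sqrt\tau Z+|e|)$. This proves (15).

*Step 3: the test function.* Assume $\|u\|_\diamond=1$. By Lemma 9, $\nabla u$ is uniformly $\nu$-Hölder for each $\nu<1$. Fix $\nu\ge1/2$ so close to one that $\tau^{(\nu-1)/2}\le K\sigma^{-1/100}$.

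Let $y=\theta+\sqrt{v\tau}\,\eta^+$. By (14),
$$u(\theta^+)-u(y)=\nabla u(\theta)^\top(\theta^+-y)+O_*\big((\sqrt\tau Z)^\nu\sqrt\tau\sigma^{1/5}\big).$$
The remainder is $O_*(\tau\sigma^{1/11})$, and $\mathbb E_j(\theta^+-y)$ is given by (15). The heat equation gives
$$\mathbb E_ju(y)-u(\theta)=\frac{J(\theta)}{2p}\int_0^\tau\mathbb E_j\Delta u(y_s)\,ds .$$
Add the two expressions, and replace $J(\theta)$ and $\nabla u(\theta)$ by their values at $y_s$. This costs $O(\tau^{1+\nu/2}Z^2)$, which is within the stated bound by (7). □

### 3.3. A Lyapunov function

Fix $\theta_*\in\Theta_*$ and a late epoch $k$, with $p=2^k$. Define
$$h=T_k^{-\varepsilon/(20(d+2))},\qquad H=\max\{J,h\},\qquad \rho=\min\Big\{1,\frac{\sqrt H}{Lp}\Big\}.$$
By (6), on the ball $B(x,\rho(x))$ the functions $\rho$ and $H^p$ vary by factors bounded independently of $k$. On that ball we also have $|p\nabla\log H|\le K/\rho(x)$.

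Put $H_*=H(\theta_*)$, $\rho_*=\rho(\theta_*)$, $B=B(0,p)$, $D=B(\theta_*,\rho_*)\subset B$, and
$$f=\mathbb 1_B-\frac{\operatorname{vol}B}{\operatorname{vol}D}\,\mathbb 1_D .$$
Then $\int f=0$, $\int|f|\le Kp^d$ and $\rho^d|f|\le Kp^d$.

Our Lyapunov function is the electrical potential with conductivity $H^{-p}$, a source spread over $B$ and a sink in $D$. Such potentials are standard in metastability theory (Bovier et al., 2004). The truncation argument below comes from elliptic equations with measure data (Boccardo & Gallouët, 1989).

**Proposition 6.** *There is a function $u=u_k\ge0$ in $C^1(\mathbb R^d)$, vanishing somewhere in $\overline D$, such that*
$$\Delta u-p\,(\nabla\log H)^\top\nabla u=-H^pf\quad\text{a.e.},\tag{16}$$
$$|\nabla u|\le Kp^dH^p\rho^{1-d},\qquad|\Delta u|\le Kp^dH^p\rho^{-d},\tag{17}$$
$$\|u\|_\infty+\|u\|_\diamond\le p^{Kp}=T_k^{o(1)}.\tag{18}$$
*Moreover, $u(x)\ge cH(x)^p\rho(x)^2$ whenever $B(x,\rho(x))\subset B\setminus D$.*

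*Proof.* Consider the Hilbert space of functions in $H^1_{\rm loc}(\mathbb R^d)$ with $\int H^{-p}|\nabla\psi|^2<\infty$, modulo constants. By Poincaré's inequality on $B$, the functional $\psi\mapsto\int f\psi$ is continuous. The Riesz theorem provides $u$ such that
$$\int H^{-p}\nabla u^\top\nabla\psi=\int f\psi\quad\text{for all such }\psi.\tag{19}$$
This gives (16), and $u\in C^1$ by Lemma 9.

Test (19) with $(u-\max_{\overline B}u)_+$ and with $(\min_{\overline D}u-u)_+$. Since $f=0$ outside $B$ and $f\ge0$ outside $D$, both functions vanish. Thus $u$ is bounded and attains its minimum in $\overline D$. Normalize this minimum to zero.

On $U=B(x,\rho(x))$, Lemma 9 gives after rescaling
$$|\nabla u(x)|\le\frac K{\rho(x)}\inf_{u_0\in\mathbb R}\Big(\frac1{\operatorname{vol}U}\int_U|u-u_0|^2\Big)^{1/2}+K\rho(x)\sup_UH^p|f|.\tag{20}$$
In particular, $\nabla u$ is bounded. Put $\Psi=H^p\rho^{1-d}\ge h^p$ and $\Lambda=\sup|\nabla u|/\Psi<\infty$.

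Test (19) with $u$ truncated to the interval $[\inf_Uu,\sup_Uu]$. As $\int f=0$, this gives
$$\int_UH^{-p}|\nabla u|^2\le Kp^d\operatorname{osc}_Uu\le Kp^d\rho(x)\Lambda\Psi(x).$$
So the mean of $|\nabla u|^2$ over $U$ is at most $Kp^d\Lambda\Psi(x)^2$. Poincaré's inequality and (20) now give $\Lambda\le K\sqrt{p^d\Lambda}+Kp^d$. Hence $\Lambda\le Kp^d$, and (17) follows using (16).

On $B$ we have $H\le Kp^2$ and $H^p\rho^{-d}\le H^p+(Lp)^dH^{p-d/2}$. Thus (17) bounds $\nabla u$ and $\Delta u$ on $B$ by $p^{Kp}$. It also bounds $\|u\|_\infty=\operatorname{osc}_{\overline B}u$. Outside $B$ we have $\rho\ge c$ by (6), so (20) and (16) complete the proof of (18).

For the last assertion, compare $u$ on $U$ with $c_1H(x)^p(\rho(x)^2-|y-x|^2)$, as a function of $y$. For small $c_1>0$, the operator on the left of (16) maps this function to one that is at least $-H^p$. The comparison function vanishes on $\partial U$, where $u\ge0$. The maximum principle gives the claim. □

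### 3.4. Convergence to the global minimum

**Proof of Theorem 1(i).** On $\{J>h\}$, equation (16) says
$$-2p\,\mathcal Gu=J^{p+1}f.\tag{21}$$
On $\{J\le h\}$ we have $H=H_*=h$, and (17) gives $|2p\,\mathcal Gu|\le Kp^d\rho_*^{-d}H_*^{p+1}$. Therefore, almost everywhere and at all zeros of $J$,
$$-2p\,\mathcal Gu\ge J^{p+1}\mathbb 1_B-KE_k,\qquad E_k:=p^d\rho_*^{-d}H_*^{p+1}.$$

On a late block, $|y_s-\theta|\le\sqrt{J(\theta)}/(Lp)$ with probability at least $1/2$. If $|\theta|\le p/2$, this event implies $y_s\in B$ and $J(y_s)^{p+1}\ge cJ(\theta)^{p+1}$. Proposition 5 then gives, on late tame blocks,
$$c\tau J(\theta)^{p+1}\mathbb 1_{\{|\theta|\le p/2\}}\le2p\big(u(\theta)-\mathbb E_ju(\theta^+)\big)+K\tau\big(E_k+p^{Kp}\sigma^{1/11}\big).\tag{22}$$

Sum (22) over a window, and let $W=\sum\tau\asymp T^{1-a}$. The terms containing $u$ telescope, apart from the martingale $\sum(u(\theta^+)-\mathbb E_ju(\theta^+))$. By (18) and Section 3.1, its variance is at most $p^{Kp}W$. By Chebyshev's inequality and Borel–Cantelli, its absolute value is almost surely at most $W^{3/4}$ on all late windows.

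Write $\langle\cdot\rangle$ for the $\tau$-weighted average over the blocks of a window. We have shown that eventually
$$\big\langle J(\theta)^{p+1}\mathbb 1_{\{|\theta|\le p/2\}}\big\rangle\le KE_k+T^{-c}.$$
If $J_*>0$, then $E_k\le Kp^{2d}J_*^{p+1}$ for large $k$. If $J_*=0$, then $E_k\le Kp^{2d}h^{p+1-d/2}\le T^{-c}$ for large $k$, because $T\le T_k^4$. In both cases, Jensen's inequality and $T\ge2^{p^2}$ give
$$\big\langle J(\theta)\mathbb 1_{\{|\theta|\le p/2\}}\big\rangle\le J_*+K\frac{\log p}p .$$

By the moment bounds, $\mathbb E\langle J(\theta)\mathbb 1_{\{|\theta|>p/2\}}\rangle\le K_qp^{-q}$ for every $q$. As $p\asymp\sqrt m$, Borel–Cantelli shows that this average is eventually at most $1/p$. Hence
$$\langle J(\theta)-J_*\rangle=O(\log m/\sqrt m).\tag{23}$$

The summands in (23) are non-negative, and the weights within a window are comparable. On a regular block, $J(\theta_t)$ varies by at most $T^{-c}$. Summing over windows gives the stated rate. A non-negative sequence whose averages tend to zero converges to zero along a set of density one. Together with (6), this proves the remaining assertion. □

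**Proof of Theorem 1(ii).** Now $J_*=0$. Fix a solution $\theta_*$ and a level $\lambda\in(0,1)$; constants may depend on $\lambda$. Put $\lambda_k=\lambda(1-1/k)$. Let $\ell(x)$ be the infimum, over continuous paths from $\theta_*$ to $x$, of the maximum of $J$ along the path.

We first show that, in every late epoch, $u=u_k$ has the following properties.

(a) If $\ell(x)\le\lambda_k$, then $u(x)\le p^K\lambda_k^p$.

(b) If $\lambda/4\le J(x)\le2\lambda$, then $u(x)\ge p^{-K}J(x)^p$.

(c) On tame blocks with $J(\theta)\le\lambda$, we have $\mathbb E_ju(\theta^+)\le u(\theta)+T^{-2}$.

For (a), join $\theta_*$ to $x$ by a path on which $J\le\lambda_k(1+1/p)$. By (6), the path lies in a fixed bounded set. It therefore meets at most $Kp^d$ closed cubes of a grid of mesh $1/p$, and their union is connected. On these cubes and on $\overline D$ we have $H\le\lambda_k(1+K/p)$, so (17) gives $|\nabla u|\le p^K\lambda_k^p$. Adding the oscillations of $u$ over these sets proves (a), since $u$ vanishes somewhere in $\overline D$.

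Property (b) is the last assertion of Proposition 6, because $D\subset\{J\le h\}$.

For (c), note first that $\theta^+$ and each $y_s$ lie in $B(\theta,\rho(\theta)/2)$, except with conditional probability $O(T^{-q})$ for every $q$. This follows from Proposition 3, (7) and $\rho\ge\sqrt h/(Lp)$. By (18), the exceptional events contribute $O(T^{-3})$ to the expectations below.

Suppose $J(\theta)<4h$. On this ball, (17) gives $|\nabla u|\le p^K(9h)^{p-d/2}$. This is at most $T^{-3}$ for large $k$, so (c) holds.

Suppose instead that $J(\theta)\ge4h$. On $B(\theta,\rho(\theta))$ we have $J>h$ and $f=1$. By (21), $\mathcal Gu\le-cJ(\theta)^{p+1}/p$ there. Let $\chi$ be a rescaled smooth cutoff, supported in this ball and equal to one on the ball of half the radius. By (17), the function $\tilde u=\chi\cdot(u-u(\theta))$ satisfies $\|\tilde u\|_\diamond\le p^KJ(\theta)^{p-d/2}$. Proposition 5 applied to $\tilde u$ gives
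$$\mathbb E_ju(\theta^+)-u(\theta)\le\tau J(\theta)^{p+1}\Big(-\frac cp+p^K\sigma^{1/11}h^{-1-d/2}\Big)+O(T^{-3}).$$
Since $h^{-1-d/2}=T_k^{\varepsilon/40}$ and $\sigma\le KT_k^{-\varepsilon}$, the bracket is negative for large $k$. This proves (c).

Let $U_*=B(\theta_*,\sqrt\lambda/(2L))$, on which $\ell\le\lambda/4$. Fix a large $k_0$, and let $j_0$ be the first block from time $T_{k_0}$ on that starts in $U_*$. Consider the first block $j\ge j_0$, if any, for which $\ell(\theta^+)>\lambda_{k+1}$, where $k$ is that block's epoch. Say that *failure occurs in epoch $k$* if this block lies in epoch $k$ and all blocks from $j_0$ through it are regular.

If there has been no earlier exceedance, the first block $j\ge j_0$ of epoch $k$ has $\ell(\theta)\le\lambda_k$. Thus (a) bounds the initial value of $u_k$. Stop the process at an exceedance, at a block that is not tame, or at the end of the epoch. By (c), the stopped process $u_k(\theta)$ is a non-negative supermartingale up to errors whose sum is at most $2/T_k$.

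At a failure, the segment from $\theta$ to $\theta^+$ has length at most $\sigma$ and contains a point with $J>\lambda_{k+1}$. Hence $\lambda_{k+1}(1-1/p)\le J(\theta^+)\le2\lambda$, and (b) gives $u_k(\theta^+)\ge p^{-K}\lambda_{k+1}^p$. By optional stopping and $\lambda_k/\lambda_{k+1}=1-k^{-2}$, failure in epoch $k$ has probability at most
$$\pi_k=p^K\Big[(1-k^{-2})^p+\lambda_{k+1}^{-p}\,T_k^{-1}\Big].$$
Since $p=2^k$ and $T_k=2^{p^2}$, we have $\sum_k\pi_k<\infty$.

Almost surely all late blocks are regular. Letting $k_0\to\infty$, we conclude that $\limsup_tJ(\theta_t)\le\lambda$ almost surely on the event that infinitely many blocks start in $U_*$.

The compact set $\Theta_*$ is covered by finitely many open balls of the form $U_*$. By (23) and (6), almost surely infinitely many blocks start in one of them. Hence $\limsup_tJ(\theta_t)\le\lambda$ almost surely. Letting $\lambda\downarrow0$ along a sequence gives $J(\theta_t)\to0$. Boundedness and convergence to $\Theta_*$ follow from (6), and $w_t\to0$ follows from regularity. □

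**Proof of Theorem 1(iii).** Sharp solutions are isolated, so $\Theta_*$ is finite. The increments of $\theta_t$ tend to zero, and hence (ii) implies convergence to one solution.

Fix a solution $\theta^\circ$ and a late block $j_0$. Let $\mathcal E_j$ be the event that blocks $j_0,\dots,j$ all start within $r_0$ of $\theta^\circ$. These events decrease in $j$. Multiply the local versions of (13) and then (12) by $\mathbb 1_{\mathcal E_j}$ and take expectations. The sums of $\tau$ and $\sigma$ over a window tend to infinity, so
$$\mathbb E\big[(|x|^q+|e|^q)\mathbb 1_{\mathcal E_j}\big]\le Kn^{-q/2}.$$

Proposition 3 extends this bound to $\max_t|\theta_t-\theta^\circ|$ over block $j$. Borel–Cantelli with large $q$ gives $|\theta_t-\theta^\circ|=O(t^{-b/2+\varepsilon})$ almost surely on $\bigcap_j\mathcal E_j$. Take the union over $j_0$ and $\theta^\circ$. The parameter $\varepsilon$ enters only the analysis and can be arbitrarily small. □

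**Proof of Corollary 2.** On each block, compute $\hat J=n^{-1}\sum_t(w_t^\top\varphi_t)^2$. By (8), Lemma 7 and the moment bounds, $\mathbb E|\hat J-J(\theta)|^q\le K_q\sigma^q$. Thus $\hat J-J(\theta)\to0$ almost surely.

During each window, keep the starting point of the block with the smallest $\hat J$. Output it as $\bar\theta_t$ throughout the next window. By (23), $J(\bar\theta_t)\to J_*$, and (6) finishes the proof. □

## 4. Solving a counterexample on Greedy-GQ

Besides crossing barriers, the noise removes the correlation between the greedy action and the recent transitions (Step 2 of Proposition 5). The following example shows that this matters.

Take $d=1$ and a deterministic cycle $1\to2\to3\to4\to1$. The behavior actions have features $1,0,-1,0$ and rewards $0,0,-2,0$. States 2 and 4 each have a second action with feature $4/\gamma$. Ties are resolved in favor of the zero feature. The two maxima cancel in $F$, so
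$$F(\theta)=\tfrac12(1-\theta),\qquad J(\theta)=\tfrac12(1-\theta)^2 .$$

Run Greedy-GQ without noise from state 1, with $\theta_0=0$ and $w_0=1$. Use (S) with $1/2<b<a<1$ and large $t_0$. Let $y=\theta_t/\alpha_t$ at the start of a cycle. If $|y|\le3$ and $|w-1|\le1/10$, substitution in (2)–(3) shows that one cycle acts as
$$y\mapsto y+2-4w\,\mathbb 1_{\{y>0\}}+o(1),\qquad w\mapsto(1-2\beta_t)w+2\beta_t(1+o(1)).$$
The errors are uniform as $t_0\to\infty$. The reason is that $\theta\le0$ whenever state 3 is reached, so the two correction terms do not cancel.

The region is invariant under this map. Hence $\theta_t\to0$, although $J'(0)=-1$. A stationary chain starts in state 1 with probability $1/4$, and the conditions of Maei et al. (2010) hold. For the greedy policy and Markovian data, their conclusion therefore needs an additional hypothesis: their proof treats the sampling noise as a martingale difference, which it is not here.

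Our conditions also hold in this example, and the solution is sharp. By Theorem 1, annealed Greedy-GQ converges almost surely to $\theta=1$ from every initial condition.

## 5. Conclusions and future work

An unbiased subgradient estimate with growing variance makes Greedy-GQ a globally convergent method for the projected Bellman error, at the same order of cost per step. It solves the projected Bellman optimality equation whenever that equation is solvable, and it does not need the number of greedy policies to be finite.

The result has limits. We treated the greedy class with bounded rewards, uniform mixing and power-law step-sizes. The rates are asymptotic, and we claim no polynomial bound in $d$ on the time needed to leave false minima. When no solution exists, convergence of the whole sequence is proved only for the selected iterates of Corollary 2. A global minimizer of $J$ also need not give a good policy if the features are poor. A natural next question is whether the result survives a changing behavior policy, for which the data would no longer be independent of the injected noise.

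## A. Results on averaging, convexity and elliptic equations

**Lemma 7.** *Let $g$ be a bounded function of a transition, determined by the history at the start of block $j$. The partial sums $\Sigma_t=\sum_{i<t}(g(X_i)-\mathbb E_\mu g)$ within the block satisfy*
$$|\mathbb E_j\Sigma_t|\le K\|g\|_\infty,\qquad\max_t|\Sigma_t|=O_*(\sqrt n\,\|g\|_\infty).$$

*Proof.* The first bound is (M1) applied to $\mathbb E[g(X_t)\mid S_t,A_t]$. For the same reason, the Doob martingale of the full sum differs from $\Sigma_t$ by at most $K\|g\|_\infty$. Its increments are therefore bounded by $K\|g\|_\infty$. Burkholder's inequality gives the second bound. □

**Lemma 8.** *Let $V$ be convex and $\Phi$-Lipschitz on $\mathbb R^d$, and let $y\sim\mathcal N(x,s^2I)$ with $s>0$. Let $y'$ be any random point and $g\in\partial V(y')$. Then*
$$\mathbb E|g-\nabla V(y)|\le K_d\Phi\min\big\{1,(\mathbb E|y'-y|/s)^{1/2}\big\}.$$

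*Proof.* Fix $r>0$. Let $\Sigma$ be the sum, over the coordinate directions, of the symmetric second differences of $V$ at $y$ with step $2\sqrt d\,r$. The Gaussian smoothing of $V$ has Hessian bounded by $K_d\Phi/s$, so $\mathbb E\Sigma\le K_d\Phi r^2/s$.

The function $V(\cdot)-V(y)-\nabla V(y)^\top(\cdot-y)$ is convex and non-negative. It is at most $\Sigma$ at the $2d$ displaced points, and hence on their convex hull, which contains $B(y,2r)$. Its subgradients on $B(y,r)$ thus have norm at most $\Sigma/r$. By Markov's inequality,
$$\mathbb E|g-\nabla V(y)|\le K_d\Phi\,r/s+2\Phi\,\mathbb E|y'-y|/r .$$
Optimize over $r$, and note the trivial bound $2\Phi$. □

The last lemma is the standard interior $W^{2,q}$ estimate, iterated and combined with the Sobolev embedding (Gilbarg & Trudinger, 2001, Chapters 7–9).

**Lemma 9.** *Let $u\in H^1(B(0,1))$ be a weak solution of $\Delta u=\mathbf b^\top\nabla u+g$, with $\mathbf b$ and $g$ bounded and measurable. For each $\nu\in(0,1)$,*
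$$\|u\|_{C^{1,\nu}(B(0,1/2))}\le K\big(\|u\|_{L^2(B(0,1))}+\|g\|_\infty\big),$$
*where $K$ depends only on $d$, $\nu$ and $\|\mathbf b\|_\infty$.*
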